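# Order-Optimal Token Systems in D2D-enabled Cellular Networks with Monotone Bursty Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuum of selfish user equipments (UEs) that are paired at random in each slot, select their transmission mode, and pay for device-to-device (D2D) service with tokens. We determine how closely they can approach altruistic cooperation, and with how many tokens. Traffic is private, stationary and independent across UEs. It has finitely many types, none of whose benefits equals the service cost. The main results hold for *monotone* traffic, whose load is an increasing function of independent random inputs. This class includes heavy-tailed sessions and long-range dependent models.

Let $F(n)$ be the mean absolute net demand of a UE over $n$ slots. With discount factor $\beta$ and token cap $K$, the best stationary equilibrium loses $F(n)/n$ per slot up to constant factors, where $n$ is the smaller of $T=\lfloor 1/(1-\beta)\rfloor$ and the time at which $F$ reaches $K$. The constants do not depend on how the traffic is correlated over time. Moreover, every scheme without money that starts with no record of past traffic has discounted loss at least of order $F(T)/T$, and a token system assisted by the base station attains this order. For session lengths with tail index $\alpha\in(1,2)$, the stationary loss is of order $(1-\beta)^{1-1/\alpha}+K^{1-\alpha}$.

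## I. Introduction

A D2D link benefits the receiver at the expense of the helper, so selfish UEs need a reason to help. Token systems supply one: a UE earns a token by serving and spends a token to be served [2], [3]. Yuan et al. [1] added transmission mode selection to this model. They proved that, for independent traffic and a fixed environment, a UE should follow a threshold policy. They left open how the maximum number of tokens should be chosen so that the system approaches altruism.

The answer depends on the traffic, because a wallet must carry its owner through busy periods. Measured traffic is often bursty over many time scales [4]. A designer therefore needs to know what burstiness costs, and whether reputations, statistical tests or some other scheme would cope with it better than tokens.

Existing rates mostly concern independent demand. Van der Schaar, Xu and Zame [3] showed that tokens become efficient as $\beta\to1$, with explicit bounds. Kash, Friedman and Halpern [5] analyzed threshold equilibria of scrip systems. For repeated allocation without money, optimal rates were found in [6], [7]; the rate is $\sqrt{1-\beta}$ for generic discrete i.i.d. values [7]. Quotas [8] have an error guarantee that is optimal in the worst case [9].

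For dependent types, efficiency in the limit is known for finite Markov chains [10], [11], and a single-agent problem with two states has been solved [12]. The idea that a patient consumer can absorb general stationary shocks by holding money goes back to Bewley [13]. We know of no matching upper and lower bounds for private information with long memory.

In this paper we obtain such bounds for every monotone traffic process, in the model with one random partner per slot.

- Theorem 1 gives the loss of the best stationary token equilibrium, up to constants, for every discount factor and every cap.
- Theorem 2 shows that tokens assisted by the base station (BS) are order-optimal among all schemes without money that start with no record of past traffic. The comparison holds for each traffic process separately. The lower bound comes from a UE that forges a slightly busier version of its own traffic.
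- Propositions 4 and 5 give the exponents and the token supply for three standard traffic models. For these models, even a complete record of past traffic does not improve the order of the loss.

Sections II and III describe the model and the design problem. Section IV treats a single UE, Section V the token system, and Section VI general schemes. Section VII works out examples, and Section VIII concludes.

## II. System Model

### A. Network Model

Time is slotted and there is a unit mass of UEs. Their traffic processes are independent and identically distributed. As usual for a continuum [3], population fractions are identified with probabilities.

Let $\omega_t$ be everything that a UE has observed about its own traffic up to slot $t\in\mathbb Z$. We assume that $(\omega_t)$ is stationary on a standard Borel space. It is Markov because it contains its own history. It determines the benefit $B_t$ of D2D mode over cellular mode, which takes one of the values
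$$0=b_0<b_1<\dots<b_N .$$
The UE is *idle* if $B_t=0$ and *busy* otherwise.

In each slot the UEs are paired uniformly at random, independently of the traffic and of the past. Only an idle UE can transmit to its partner, and doing so costs $c\in(0,b_N)$. We assume
$$\gamma:=\min_{0\le j\le N}|b_j-c|>0 .$$
Put $i_t=1\{B_t=0\}$ and $w_t=1\{B_t>c\}$. Assume that $q_0=\mathbb E i_t$ and $p_0=\mathbb E w_t$ are positive.

Altruistic UEs transmit exactly when they are idle and the partner's benefit exceeds $c$. Their mean reward per slot is
$$W^*=q_0\,\mathbb E(B_t-c)^+ .$$

### B. Traffic Model

Given its own traffic, the expected service that an altruistic UE receives in slot $t$, minus the service it gives, is
$$y_t=q_0w_t-p_0i_t .$$
This *net demand* has mean zero. Define
$$X_n=\sum_{t=0}^{n-1}y_t,\qquad F(n)=\mathbb E|X_n|,\qquad \varepsilon(n)=F(n)/n .$$

**Definition 1.** The traffic is *monotone* if the following two conditions hold.

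1. $\omega_t=(U_*,U_t,U_{t-1},\dots)$, where $U_*$ and the $U_t$ lie in $(0,1)^{\mathbb N}$ and all their coordinates are independent and uniform.
2. $y_t$ is a coordinatewise nondecreasing function of $\omega_t$.

The input $U_*$ describes permanent differences between users. The class contains i.i.d. traffic. By coupling from the past [14], it also contains irreducible, aperiodic, stochastically monotone Markov chains on the types. Section VII gives examples with long memory. No mixing rate is assumed.

### C. Token System

A UE holds $k\in\{0,\dots,K\}$ tokens, where $K\ge1$. A busy UE with $k\ge1$ may *request* D2D service instead of using cellular mode. An idle UE with $k<K$ may *accept* requests. When a requesting UE is paired with an accepting one, the service takes place and one token changes hands.

## III. Problem Formulation

### A. Decision Problem of a UE

Suppose that an accepting UE gets a request with probability $p$, and that a request succeeds with probability $q$. This is the Markov decision process of [1], with general traffic. Let $V(\omega,k)$ be its optimal value for the discount factor $\beta\in(0,1)$. Put
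$$\bar V(\omega,k)=\beta\,\mathbb E[V(\omega_{t+1},k)\mid\omega_t=\omega],\qquad v(\omega,k)=\bar V(\omega,k)-\bar V(\omega,k-1),$$
with $v(\omega,0)=+\infty$ and $v(\omega,K+1)=-\infty$. The Bellman equation is
$$V(\omega,k)=\bar V(\omega,k)+(1-i)\,q\,(B-v(\omega,k))^+ + i\,p\,(v(\omega,k+1)-c)^+ .\tag{1}$$

### B. Equilibrium and Loss

A *steady state* for $(p,q)$ consists of an optimal stationary policy, possibly randomized, and an invariant law of $(\omega,k)$ with the given $\omega$-marginal. Let $D$ and $S$ be its probabilities of requesting and accepting, and let $W$ be its mean reward. Invariance gives
$$pS=qD,\qquad W=(1-\beta)\,\mathbb E V(\omega,k).\tag{2}$$

A steady state is an *equilibrium* if $D=p$ and $S=q$. Its *loss* is $L=W^*-W$. There is always a no-trade equilibrium, with $p=q=0$ and $L=W^*$. As in [3], the designer chooses the token supply and recommends a policy. We therefore study $L(\beta,K)$, the infimum of $L$ over all equilibria.

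Three time scales will appear:
$$T=\Big\lfloor\frac1{1-\beta}\Big\rfloor,\qquad n_K=\sup\{n:F(n)\le K\},\qquad n^*=\min\{T,n_K\}.$$
Note that $\beta^{T-1}\ge1/e$ and $1/(2T)\le1-\beta\le1/T$.

Outside Section VII, the symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $b_1,b_N,c,\gamma,p_0,q_0$.

### C. General Incentive Schemes

An *incentive scheme* is any protocol that starts at slot $0$. The UEs and the BS may exchange arbitrary messages, randomize and keep unlimited records. The BS may observe all pairings and transmissions. Let $r_t$ and $g_t$ indicate that a UE receives and transmits in slot $t$, and let a prime refer to its partner. There are three restrictions.

1. Pairing is as in Section II-A, and $r_t\le g_t'\le i_t'$.
2. There is no money: the reward is $B_tr_t-cg_t$.
3. Traffic is private. Others learn about it only through the UE's actions. Apart from transmitting, the available actions do not depend on the traffic. For example, a UE can ask for data and discard it.

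If $W_t$ is the mean reward of the population in slot $t$, the *discounted loss* is
$$L^d=(1-\beta)\sum_{t\ge0}\beta^t(W^*-W_t).$$

An *informed* scheme may also start with arbitrary records of the slots before $0$, including every UE's $\omega_{-1}$. This covers schemes that are already in steady state. For informed schemes we use the forecast error
$$F^\circ(n)=\mathbb E\big|X_n-\mathbb E[X_n\mid\omega_{-1}]\big|\le 2F(n).$$

## IV. Optimal Policy for a Single UE

This section bounds from below what a UE can earn starting from an empty wallet. We first need the threshold structure. It is proved in [1] for independent traffic and asserted there for dependent traffic. We use the same induction.

**Lemma 1 (Threshold structure).** For any stationary traffic, $v(\omega,k)$ is nonincreasing in $k$, and $0\le v(\omega,k)\le b_N\beta^k$ for $1\le k\le K$.

*Proof.* Run value iteration from zero, and suppose that the current iterate has these properties. Write $v_k=v(\omega,k)$. By (1), the difference $V(\omega,k)-V(\omega,k-1)$ for the next iterate equals
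$$\begin{cases}(1-q)v_k+q\operatorname{med}(v_k,B,v_{k-1})&\text{if the UE is busy},\\ (1-p)v_k+p\operatorname{med}(v_{k+1},c,v_k)&\text{if it is idle},\end{cases}$$
where med denotes the median. Both expressions are nonnegative, nonincreasing in $k$, and at most $b_N\beta^{k-1}$. Taking conditional expectations and multiplying by $\beta$ completes the induction. The iterates converge uniformly to $V$. ∎

In particular, $V$ is nondecreasing in $k$. One optimal policy is the *threshold policy*, which requests if and only if $B>v(\omega,k)$ and accepts if and only if $v(\omega,k+1)>c$.

By Lemma 1, no UE earns a token beyond the level $K_\beta=\lceil\ln(b_N/c)/(1-\beta)\rceil\lesssim T$. In a steady state each level is crossed equally often in both directions, so tokens beyond $K_\beta$ never move. We define the circulating *supply* as $m=\mathbb E\min\{k,K_\beta\}$.

We next use Harris's inequality [15]: bounded nondecreasing functions $Y,Y'$ of one family of independent variables have nonnegative covariance. Apply it inside the identity
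$$(Y+Y')^+=\int_{\mathbb R}1\{Y>u\}\,1\{Y'>-u\}\,du .$$
Together with Jensen's inequality, this gives the known comparison [16]
$$\mathbb E(Y+Y')^+\ \ge\ \mathbb E(Y+Y'')^+\ \ge\ \mathbb E(Y+\mathbb EY')^+,\tag{3}$$
where $Y''$ is a copy of $Y'$ independent of $Y$.

**Lemma 2 (Growth of the fluctuations).** For monotone traffic, $F$ is nondecreasing and subadditive, and
$$F(Mn)\ge\tfrac14\sqrt M\,F(n)\qquad\text{for all integers }M,n\ge1.\tag{4}$$

*Proof.* Subadditivity follows from stationarity. Monotonicity follows from (3), since $F(n)=2\mathbb EX_n^+$.

Split $X_{Mn}$ into $M$ blocks of length $n$. Applying (3) repeatedly replaces the blocks by independent copies $Y_1,\dots,Y_M$ without increasing the mean absolute value of their sum. Let $\eta_j$ be independent random signs. Symmetrization, Jensen's inequality and Khintchine's inequality give
$$2\,\mathbb E\Big|\sum_j Y_j\Big|\ \ge\ \mathbb E\Big|\sum_j\eta_j|Y_j|\Big|\ \ge\ F(n)\,\mathbb E\Big|\sum_j\eta_j\Big|\ \ge\ F(n)\sqrt{M/3}.$$
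This implies (4). ∎

Since $F(1)=2p_0q_0\le\frac12$, it follows that
$$F(n)\ge\tfrac12p_0q_0\sqrt n,\qquad 1\le n_K<\infty,\qquad K/2\le F(n_K)\le K.\tag{5}$$

Now fix $\theta\in[0,1]$. Let $A_t$ and $A_t'$ be Bernoulli variables with means $\theta p_0$ and $\theta q_0$, all independent of each other and of the traffic. Put $\xi_t=i_tA_t-w_tA_t'$, and feed these increments to a counter of size $J$:
$$z_0=0,\qquad z_{t+1}=\operatorname{med}(0,\,z_t+\xi_t,\,J).$$
Its *overflow* and *shortage* in slot $t$ are
$$o_t^+=(z_t+\xi_t-J)^+,\qquad o_t^-=(-z_t-\xi_t)^+ .$$
Let $O_n^\pm=\sum_{t<n}o_t^\pm$. The next lemma bounds the shortages using first moments only. This matters because variances give the wrong exponent for heavy-tailed sessions.

**Lemma 3 (Shortages).** Let the traffic be monotone, let $G(n)=F(n)+\sqrt n$, and let $J=\lceil4G(n)\rceil$. Then $\mathbb EO_n^-\le6G(n)$.

*Proof.* Write $G=G(n)$ and $Z_j=\sum_{t<j}\xi_t$. Given the traffic, the $\xi_t$ are independent, with means $-\theta y_t$ and variances at most $1$. Hence $\mathbb EZ_n=0$ and $\mathbb EZ_n^+\le G/2$. Each $\xi_t$ is nondecreasing in the independent variables $-U_*,(-U_j),(A_j),(-A_j')$. Monotonicity below refers to this family.

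We first apply the maximal inequality of Newman and Wright [17], whose proof is short. For $\lambda>0$ let $E_t=\{\max_{j\le t}Z_j\ge\lambda\}$. Stopping at the first passage above $\lambda$ gives
$$Z_n1_{E_n}\ge\lambda1_{E_n}+\sum_{t<n}\xi_t1_{E_t}.$$
Every term of the sum has nonnegative mean by Harris's inequality. Thus $\mathbb P(E_n)\le G/(2\lambda)$, and the same bound holds for $-Z$. An overflow requires $Z$ to rise by more than $J$ over some interval. Therefore
$$\mathbb P(O_n^+>0)\le\mathbb P\Big(\max_{j\le n}|Z_j|\ge J/2\Big)\le\frac{2G}J\le\frac12 .$$

By induction, $z_t$ and $o_t^+$ are nondecreasing and $o_t^-$ is nonincreasing. So $O_n^+$ and $Z_n-O_n^+=z_n-O_n^-$ are both nondecreasing. Applying (3) to this pair,
$$\frac G2\ \ge\ \mathbb EZ_n^+\ \ge\ \mathbb E(O_n^+-\mathbb EO_n^+)^+\ =\ \mathbb E(\mathbb EO_n^+-O_n^+)^+\ \ge\ \mathbb P(O_n^+=0)\,\mathbb EO_n^+ .$$
Hence $\mathbb EO_n^+\le G$. Finally, $\mathbb EO_n^-=\mathbb Ez_n+\mathbb EO_n^+\le J+G\le6G$. ∎

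We call $h>0$ a *guarantee* for $(\beta,K)$ if
$$(1-\beta)\,\mathbb EV(\omega,0)\ge\theta W^*-h\quad\text{whenever }\theta\in[0,1],\ p\ge\theta p_0,\ q\ge\theta q_0.\tag{6}$$

**Proposition 1 (Value of an empty wallet).** For monotone traffic there is a guarantee $h\lesssim\varepsilon(n^*)$.

*Proof.* Since $V\ge0$, we may assume $\theta>0$. Take $n\le T$ and $J\le K$, and consider the following policy. When idle with $k<J$, accept with probability $\theta p_0/p$. When $w_t=1$ and $k>0$, request with probability $\theta q_0/q$. Otherwise do nothing.

The wallet then evolves as $z_t$. The reward in slot $t$ is at least
$$B_tw_tA_t'-c\,i_tA_t-b_No_t^-,$$
and the first two terms together have mean $\theta W^*$. A counter that starts higher has no more shortages. By stationarity, each block of $n$ slots therefore contains at most $\mathbb EO_n^-$ shortages on average. Since $(1-\beta)/(1-\beta^n)\le e/n$,
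$$(1-\beta)\,\mathbb EV(\omega,0)\ge\theta W^*-e\,b_N\,\mathbb EO_n^-/n.\tag{7}$$
This inequality holds for any stationary traffic.

By (5), $G\le C_1F$ with $C_1=1+2/(p_0q_0)$. Let $M=\lceil(16C_1)^2\rceil$. If $n^*<M$, then $\varepsilon(n^*)\gtrsim1$ and $h=W^*$ suffices. Otherwise take $n=\lfloor n^*/M\rfloor\ge n^*/(2M)$. By (4),
$$4G(n)\le F(Mn)\le F(n^*)\le K .$$
We may thus take $J=\lceil4G(n)\rceil$. Lemma 3 and (7) give the guarantee $h=3eb_NM\varepsilon(n^*)$. ∎

## V. Optimal Token System

We now turn an individual guarantee into an equilibrium of the network.

For the comparison with general schemes we also need a system that starts from empty wallets. In a *BS-assisted* token system, the BS cancels some matched services at random. It also issues new tokens by buying test transmissions from accepting UEs. A test transmission costs $c$, earns one token and benefits nobody. Its cost is counted in the loss.

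**Proposition 2 (Existence).** For any stationary traffic and any guarantee $h$:

1. there is an equilibrium with $L\lesssim h$;
2. there is a BS-assisted token system, started from empty wallets, that has an equilibrium with $L^d\lesssim h$.

*Proof.* If $h>\gamma p_0q_0/4$, no trade suffices in both parts. Otherwise let
$$\theta_0=1-\frac{2h}{\gamma p_0q_0}\ge\frac12,$$
and consider the environments $(p,q)=(\theta p_0,\theta q_0)$ for $\theta\in[\theta_0,1]$.

*Step 1: every steady state of these environments has $S\ge\theta_0q_0$.* By (2), $S/q_0=D/p_0=1-\sigma$ for some $\sigma\ge0$. A UE has $w=1$ and does not request with probability at least $p_0-D=p_0\sigma$. Using $pS=qD$,
$$W=q\,\mathbb E[(B-c)1\{\text{request}\}]\le\theta W^*-\theta\gamma p_0q_0\sigma .$$
On the other hand, (2), (6) and the monotonicity of $V$ give $W\ge\theta W^*-h$. Hence $\sigma\le1-\theta_0$.

*Step 2: a fixed point.* Describe a steady state by the conditional probabilities $\mu(\omega,k,a)$ of wallet $k$ and feasible action $a$, given $\omega$. Such families form a convex, weakly compact subset of $L^2$. The steady states are those that satisfy, for all bounded measurable $f$,
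$$\mathbb E\sum_{k,a}\mu\,(f-Q_\theta f)=0,\qquad\mathbb E\sum_{k,a}\mu\,d_\theta=0 .$$
Here $Q_\theta f(\omega,k,a)$ is the expected value of $f$ at the next state, and $d_\theta(\omega,k,a)\ge0$ is the amount by which action $a$ falls short of the optimum in (1).

These conditions are linear in $\mu$. Their coefficients are continuous in $\theta$ in the supremum norm, because the Bellman operator is a contraction. So the solution sets are convex and have a compact graph. They are also nonempty: run the threshold policy from $k_0=0$ and take a weak limit point of the time averages of the conditional laws.

Consider the set of $\theta$ that admit a steady state with $S\ge\theta q_0$, and the set of $\theta$ that admit one with $S\le\theta q_0$. Both are closed, and together they cover $[\theta_0,1]$. The first contains $\theta_0$ by Step 1, and the second contains $1$. They therefore intersect. At a common point, convexity gives a steady state with $S=\theta q_0=q$, and (2) gives $D=p$. This is an equilibrium, and
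$$L\le(1-\theta_0)W^*+h\lesssim h .$$

*Step 3: starting from empty wallets.* Take $\theta=\theta_0$ and run the threshold policy from $k_0=0$. Let $S_t$ and $D_t$ be the probabilities of accepting and requesting in slot $t$. We use Loynes's coupling [18].

With common traffic and coin flips, the wallet update is nondecreasing in $k$, because within one slot all wallets move in the same direction by at most one. A wallet started empty at slot $-1$ thus stays at least as large as one started empty at slot $0$. By stationarity and Lemma 1, $\mathbb Ek_t$ is nondecreasing and $S_t$ is nonincreasing. The limit of $S_t$ is the value of $S$ in the time-averaged steady state of Step 2. Consequently
$$S_t\ge q,\qquad pS_t-qD_t=\mathbb Ek_{t+1}-\mathbb Ek_t\ge0 .$$

Let the BS allow each matched service in slot $t$ with probability $q/S_t$. A request then succeeds with probability $q$, and an accepting UE serves its partner with probability $qD_t/S_t\le p$. From the remaining accepting UEs, the BS buys test transmissions with the probability that brings the total to $p$.

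Each UE now faces exactly the decision problem $(p,q)$, so the threshold policy is a best response after every history. By (6), $L^d\le(1-\theta_0)W^*+h$. ∎

For the lower bounds, let $r_t^*=w_ti_t'$ and $g_t^*=i_tw_t'$ be the altruistic outcomes.

**Lemma 4 (Loss counts errors).** In any scheme or equilibrium, a uniformly chosen UE satisfies
$$\gamma\max\{\mathbb P(r_t\ne r_t^*),\ \mathbb P(g_t\ne g_t^*)\}\le W^*-W_t .$$

*Proof.* By symmetry of the pairing, $(g',r^*)$ has the law of $(g,g^*)$. Hence
$$W^*-W_t=\mathbb E[(B-c)r^*-(Br-cg')].$$
The bracket vanishes when $r=g'=r^*$. In every other feasible case it equals $B-c$ or $B$ with $B>c$, or $c$, or $c-B$ with $B<c$. Each of these is at least $\gamma$. ∎

The next lemma shows that efficiency requires a large supply, while selfish UEs will hold only a limited one.

**Lemma 5 (Token supply).** For any stationary traffic, every equilibrium satisfies
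$$F(n)\le2m+2nL/\gamma\qquad\text{for all }n\ge1.\tag{8}$$
If $h$ is a guarantee and $L\le\gamma p_0q_0/2$, then also
$$m\lesssim1+T(L+h).\tag{9}$$

*Proof.* Given the UE's traffic, $\sum_{t<n}(r_t^*-g_t^*)$ has mean $X_n$. Also $\sum_{t<n}(r_t-g_t)=k_0-k_n$, and $\mathbb E|k_0-k_n|\le2m$. Jensen's inequality and Lemma 4 give (8).

For (9), note that $r\ne r^*$ whenever $w=1$ and an idle partner refuses. The same is true whenever $w=1$, the partner is idle and the UE does not request. Lemma 4 gives
$$p_0(q_0-q)\le L/\gamma,\qquad q_0(p_0-p)\le L/\gamma .$$
So (6) applies with $\theta=1-L/(\gamma p_0q_0)\ge\frac12$. In particular, $p>0$ and $q\ge q_0/2$.

By Lemma 1 and (1),
$$k\,v(\omega,k)\le\bar V(\omega,k)-\bar V(\omega,0)\le V(\omega,k)-\bar V(\omega,0),$$
where the left side is read as $0$ for $k=0$. Taking expectations and using (2) and (6),
$$\Lambda:=\mathbb E[k\,v(\omega,k)]\le\frac{W^*-\beta(\theta W^*-h)}{1-\beta}\lesssim1+T(L+h).$$

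We bound the contribution to $m$ from four kinds of UE.

- *Idle and accepting.* Here $v(\omega,k)\ge v(\omega,k+1)\ge c$, so $\mathbb E[k;\text{accept}]\le\Lambda/c$.
- *Busy and not requesting.* Here $k=0$ or $v(\omega,k)\ge b_1$, so the contribution is at most $\Lambda/b_1$.
- *Requesting.* Invariance of $\mathbb E[k(k+1)]$ gives $q\,\mathbb E[k;\text{request}]=p\,\mathbb E[k+1;\text{accept}]$. The contribution is at most $2(1+\Lambda/c)/q_0$.
- *Idle and refusing.* The contribution is at most $K_\beta(q_0-q)\lesssim TL$.

Adding these bounds proves (9). ∎

**Theorem 1 (The loss of the best token system).** For all monotone traffic, all $\beta\in(0,1)$ and all $K\ge1$,
$$L(\beta,K)\asymp\frac{F(n^*)}{n^*},\qquad n^*=\min\{T,n_K\}.$$

*Proof.* The upper bound follows from Propositions 1 and 2. For the lower bound, fix an equilibrium.

*Case 1: $n_K\le T$.* Let $n=1024\,n_K$. By (4) and (5), $F(n)\ge4K$. Since $m\le K$, (8) gives
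$$L\ge\gamma K/n\gtrsim\varepsilon(n_K).$$

*Case 2: $T<n_K$.* Since $\varepsilon(T)\le1$, we may assume $L\le\gamma p_0q_0/2$. Proposition 1, (5) and (9) give $m\le C_2(F(T)+TL)$ for a constant $C_2$. Choose the least integer $M$ with $\sqrt M/4\ge2C_2+1$. By (4) and (8),
$$(2C_2+1)F(T)\le F(MT)\le2C_2F(T)+(2C_2+2M/\gamma)\,TL .$$
Hence $L\gtrsim F(T)/T$. ∎

**Remark 1.** For random pairing and monotone traffic, Theorem 1 answers the question of [1] up to constants. The cap $K=\lceil F(T)\rceil$ achieves a loss of order $F(T)/T$. No other cap improves this order, since subadditivity gives $\varepsilon(T)\le2\varepsilon(n)$ for $n\le T$. The scale $n_K$ plays the role that the critical time scale plays in buffer dimensioning [19].

Without monotonicity, we can still decide whether altruism is approachable.

**Proposition 3 (Arbitrary stationary traffic).** We have $\inf_KL(\beta,K)\to0$ as $\beta\to1$ if and only if $X_n/n\to0$ almost surely. In particular, this holds for all ergodic traffic.

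*Proof.* By Birkhoff's theorem, $X_n/n$ converges almost surely and in mean to some $\bar y$. Letting $n\to\infty$ in (8) gives $L\ge\gamma\,\mathbb E|\bar y|/2$.

Conversely, take $n=J=K=T$ in (7). No overflow occurs in the first $T$ slots, so $O_T^-=\max_{0\le j\le T}(-Z_j)$. Doob's inequality, applied given the traffic, yields
$$\mathbb EO_T^-\le\mathbb E\max_{0\le j\le T}X_j+2\sqrt T .$$
If $\bar y=0$, the right side is $o(T)$ by bounded convergence. Proposition 2 completes the proof. ∎

## VI. Optimality among Incentive Schemes

A BS with complete records could test whether a UE claims to be busy too often. The next theorem shows that such tests cannot improve the order of the loss.

**Theorem 2 (Order-optimality of tokens).** Let the traffic be monotone, and let $\kappa=\min\{cp_0,b_1\}$.

1. Every Nash equilibrium of every incentive scheme satisfies
$$L^d\ge\frac{\gamma\kappa}{12e\,(b_N+c)}\,(1-\beta)F(T).$$
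For informed schemes, the same bound holds with $F^\circ(T)$ in place of $F(T)$. Both bounds also hold for any finite even number of UEs.
2. In the continuum, a BS-assisted token system with cap $\lceil F(T)\rceil$ has an equilibrium with $L^d\lesssim(1-\beta)F(T)$.

*Proof.* Part 2 follows from Propositions 1 and 2, because $n^*=T$ for this cap.

For part 1, fix a UE. For an informed scheme let $\mathcal G=\sigma(\omega_{-1})$, and call the coordinates of $U_0,U_1,\dots$ *hidden*. Otherwise let $\mathcal G$ be trivial, and call all of the UE's input coordinates hidden. Put
$$Y=X_T-\mathbb E[X_T\mid\mathcal G],\qquad\varphi=\frac{1+1\{Y>0\}}{1+\mathbb P(Y>0\mid\mathcal G)} .$$
Given $\mathcal G$, the function $\varphi$ is a probability density with values in $[\frac12,2]$, and it is nondecreasing in the hidden coordinates. Moreover,
$$\mathbb E[\varphi X_T]=\mathbb E[\varphi Y]\ge\tfrac12\mathbb EY^+=\tfrac14\mathbb E|Y| .\tag{10}$$

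*Step 1: forging the traffic.* The UE processes its hidden coordinates in the order in which it learns them. It uses a fixed enumeration for those known at slot $0$, and for those revealed in each later slot. It replaces each coordinate $u$ by the $u$-quantile of that coordinate's conditional law under the density $\varphi$, given $\mathcal G$ and the values forged so far. This is the sequential quantile transform [20].

By independence, each conditional density is proportional to the integral of $\varphi$ over the later coordinates. It is therefore nondecreasing, and its $u$-quantile is at least $u$. So the forged inputs can be computed online, dominate the true inputs, and have density $\varphi$.

Mark forged quantities with a hat. Monotonicity of the traffic and (10) give
$$\hat y_t\ge y_t,\qquad\hat w_t\ge w_t,\qquad\hat i_t\le i_t,\qquad\sum_{t<T}\mathbb E(\hat y_t-y_t)\ge\tfrac14\mathbb E|Y| .\tag{11}$$

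*Step 2: the deviation.* The UE runs its equilibrium strategy on the forged inputs. This is feasible, because the strategy transmits only when $\hat i_t=1$, and then the UE really is idle. Let
$$\Delta_t=b_N|r_t-r_t^*|+c\,|g_t-g_t^*| .$$
In equilibrium, $\Delta_t$ is a function of the hidden coordinates and of variables independent of them. Those variables are the initial records, $\mathcal G$, the other UEs' traffic, the pairings and all randomization. Let $\hat\Delta_t$ be the same function evaluated at the forged coordinates. It measures how far the outcome of the deviation is from $(\hat w_ti_t',\ \hat i_tw_t')$. For every $t\ge0$,
$$\mathbb E\hat\Delta_t=\mathbb E[\varphi\Delta_t]\le2\,\mathbb E\Delta_t .$$

The partner's traffic is independent of the UE's inputs. So the mean reward in slot $t$ is at most $\mathbb E[q_0B_tw_t-cp_0i_t+\Delta_t]$ in equilibrium. Under the deviation it is at least $\mathbb E[q_0B_t\hat w_t-cp_0\hat i_t-\hat\Delta_t]$, where $B_t$ is the true benefit. The deviation is not profitable, and hence
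$$\sum_{t\ge0}\beta^t\,\mathbb E\big[q_0B_t(\hat w_t-w_t)+cp_0(i_t-\hat i_t)\big]\le3\sum_{t\ge0}\beta^t\,\mathbb E\Delta_t .\tag{12}$$

*Step 3: the gain.* The bracket in (12) is at least $\kappa(\hat y_t-y_t)\ge0$. There are three cases.

- If $i_t=1$ and $\hat i_t=0$, the bracket equals $cp_0$, while $\hat y_t-y_t\le p_0+q_0\le1$.
- If $i_t=\hat i_t=0$, then $B_t\ge b_1$ and $\hat y_t-y_t=q_0(\hat w_t-w_t)$.
- If $i_t=\hat i_t=1$, both sides vanish.

By (11) and $\beta^{T-1}\ge1/e$, the left side of (12) is at least $\kappa\,\mathbb E|Y|/(4e)$. Averaging over the UEs and applying Lemma 4 gives
$$\frac{\kappa\,\mathbb E|Y|}{4e}\le\frac{3(b_N+c)}{\gamma}\cdot\frac{L^d}{1-\beta}.$$
Here $\mathbb E|Y|$ equals $F^\circ(T)$ for an informed scheme and $F(T)$ otherwise. Neither this argument nor Lemma 4 uses the size of the population. ∎

**Remark 2.** The forged traffic has likelihood ratio at most $2$ over the whole infinite horizon. Any punishment, however delayed, must therefore fall on an honest UE with at least half the probability with which it falls on the forger.

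## VII. Examples

In this section the implied constants may also depend on the traffic model.

**Proposition 4 (Power laws).** Suppose that the traffic is monotone and $F(n)\asymp n^H$ with $H<1$. Then
$$L(\beta,K)\asymp(1-\beta)^{1-H}+K^{-(1-H)/H}.$$
For large $n^*$, every equilibrium whose loss is within a fixed factor of $L(\beta,K)$ has supply $m\asymp\min\{K,(1-\beta)^{-H}\}$, with constants that depend on that factor.

*Proof.* Since $n_K\asymp K^{1/H}$, the first claim follows from Theorem 1.

The second claim says that $m\asymp(n^*)^H$. The upper bound follows from $m\le K$ when $n^*=n_K$, and from (9) when $n^*=T$. For the lower bound, use (8) with $n=\lceil\delta n^*\rceil$. For large $n^*$ we have $F(n)\gtrsim\delta^H(n^*)^H$ and $nL\lesssim\delta(n^*)^H$. A small constant $\delta$ gives the claim. ∎

We consider three monotone models. In the last two we take $b_1>c$, so that $y_t=q_0-i_t$.

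(a) *Short memory.* The types are i.i.d., or form a Markov chain as in Section II-B.

(b) *Heavy-tailed sessions.* A session lasting $\ell_t\in\{0,1,\dots\}$ slots starts in slot $t$. The $\ell_t$ are i.i.d., with $\mathbb P(\ell=0)>0$ and $\mathbb P(\ell>x)\asymp x^{-\alpha}$ for $x\ge1$, where $1<\alpha<2$. The UE is busy while any session is running, so $i_t=\prod_{j\ge0}1\{\ell_{t-j}\le j\}$.

(c) *Gaussian long memory.* The UE is busy when $\Gamma_t=\sum_{j\ge0}(1+j)^{H-3/2}\zeta_{t-j}$ is positive. The $\zeta_t$ are i.i.d. standard normal, and $\frac12<H<1$.

**Proposition 5 (Exponents).** As $n\to\infty$, both $F(n)$ and $F^\circ(n)$ have order $n^{1/2}$ in (a), $n^{1/\alpha}$ in (b), and $n^H$ in (c).

*Proof.* In (a), $\operatorname{Var}X_n\lesssim n$ and $\mathbb E[X_n\mid\omega_{-1}]$ is bounded uniformly in $n$. The claim follows from (5).

For the lower bounds in (b) and (c), we use the following observation. If $|I|\le1$ and $I$ is independent of $\omega_{-1}$, then both $F(n)$ and $F^\circ(n)$ are at least $|\mathbb E[X_nI]|$.

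In (b), let $x=\lceil n^{1/\alpha}\rceil$. Deleting all sessions longer than $x$ changes $\sum_{t<n}i_t$ by at most $n\,\mathbb E[\ell;\ell>x]\lesssim x$ in mean. After this deletion, the Efron–Stein inequality bounds the variance of the sum by $(n+x)\,\mathbb E[\ell^2;\ell\le x]\lesssim x^2$. Hence $F(n)\lesssim x$.

Next let $I$ indicate that $\ell_j\le x$ for all $0\le j<n$. Then $\mathbb EI\gtrsim1$, and for $0\le t<n$,
$$\mathbb P(i_t=1\mid I=1)=q_0\prod_{j=0}^t\frac1{\mathbb P(\ell\le\max\{j,x\})}.$$
This is always at least $q_0$, and it is at least $q_0(1+x\,\mathbb P(\ell>x))$ when $t\ge x$. Thus $|\mathbb E[X_nI]|\gtrsim(n-x)\,x^{1-\alpha}\gtrsim x$ for large $n$.

In (c), $y_t=\frac12\operatorname{sign}\Gamma_t$. The signs of two centered jointly Gaussian variables with correlation $\rho$ have covariance $\frac2\pi\arcsin\rho$. This gives $\operatorname{Cov}(y_0,y_t)\asymp t^{2H-2}$, and so $F(n)\le(\operatorname{Var}X_n)^{1/2}\lesssim n^H$.

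For $I=\operatorname{sign}(\zeta_0+\dots+\zeta_{n-1})$, the same formula gives $\mathbb E[y_tI]\gtrsim t^{H-1/2}n^{-1/2}$ for $t<n$. Summing over $t$ gives $\mathbb E[X_nI]\gtrsim n^H$. ∎

**Table I.** Order of the loss, and of the cap and patience needed for a small loss $\delta$.

| Traffic | $L(\beta,K)$ | Cap $K$ | $1/(1-\beta)$ |
|---|---|---|---|
| (a) | $(1-\beta)^{1/2}+K^{-1}$ | $\delta^{-1}$ | $\delta^{-2}$ |
| (b) | $(1-\beta)^{1-1/\alpha}+K^{1-\alpha}$ | $\delta^{-1/(\alpha-1)}$ | $\delta^{-\alpha/(\alpha-1)}$ |
| (c) | $(1-\beta)^{1-H}+K^{-(1-H)/H}$ | $\delta^{-H/(1-H)}$ | $\delta^{-1/(1-H)}$ |

In all three models $F^\circ\asymp F$ for large $n$. By Theorems 1 and 2, the best stationary token system is therefore order-optimal as $\beta\to1$ even among informed schemes, and it needs no assistance from the BS.

**Remark 3.** The decay rate of the correlations does not determine the loss. In (b),
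$$\operatorname{Cov}(y_0,y_t)=q_0^2\Big(\prod_{j\ge t}\mathbb P(\ell\le j)^{-1}-1\Big)\asymp t^{1-\alpha}.$$
So model (b) with $\alpha=3/2$ and model (c) with $H=3/4$ both have correlations of order $t^{-1/2}$. Their optimal losses are nevertheless of different orders, $(1-\beta)^{1/3}$ and $(1-\beta)^{1/4}$.

## VIII. Conclusion

For randomly paired UEs with monotone traffic, the mean absolute net demand $F$ determines the loss of the best token equilibrium up to constants, for every cap and discount factor. It also determines the order of the smallest discounted loss of any scheme without money that starts with no record of past traffic. BS-assisted tokens attain that order.

Our constructions assume a continuum of UEs and a known traffic law, and they do not exclude inefficient equilibria. We have not treated sharp constants, exact equilibria in finite networks, or UEs that can try several helpers in one slot.

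## References

[1] Y. Yuan, T. Yang, H. Feng, B. Hu, J. Zhang, B. Wang and Q. Lu, "Traffic-aware transmission mode selection in D2D-enabled cellular networks with token system," arXiv:1703.00660, 2017.

[2] J. Xu and M. van der Schaar, "Token system design for autonomic wireless relay networks," *IEEE Trans. Commun.*, vol. 61, 2013.

[3] M. van der Schaar, J. Xu and W. Zame, "Efficient online exchange via fiat money," *Econ. Theory*, vol. 54, 2013. Earlier version: arXiv:1108.5871.

[4] W. Leland, M. Taqqu, W. Willinger and D. Wilson, "On the self-similar nature of Ethernet traffic (extended version)," *IEEE/ACM Trans. Netw.*, vol. 2, 1994.

[5] I. Kash, E. Friedman and J. Halpern, "An equilibrium analysis of scrip systems," *ACM Trans. Econ. Comput.*, vol. 3, 2015.

[6] S. Balseiro, H. Gurkan and P. Sun, "Multiagent mechanism design without money," *Oper. Res.*, vol. 67, 2019.

[7] M. Blanchard and P. Jaillet, "Near-optimal mechanisms for resource allocation without monetary transfers," arXiv:2408.10066, 2024.

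[8] M. Jackson and H. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, vol. 75, 2007.

[9] I. Ball and D. Kattwinkel, "Quota mechanisms: Finite-sample optimality and robustness," working paper.

[10] J. Escobar and J. Toikka, "Efficiency in games with Markovian private information," *Econometrica*, vol. 81, 2013.

[11] W. Olszewski and M. Safronov, "Efficient cooperation by exchanging favors," *Theor. Econ.*, vol. 13, 2018.

[12] Y. Guo and J. Hörner, "Dynamic mechanisms without money," working paper, 2015.

[13] T. Bewley, "The permanent income hypothesis: A theoretical formulation," *J. Econ. Theory*, vol. 16, 1977.

[14] J. Propp and D. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Struct. Algorithms*, vol. 9, 1996.

[15] J. Esary, F. Proschan and D. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, 1967.

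[16] M. Denuit, J. Dhaene and C. Ribas, "Does positive dependence between individual risks increase stop-loss premiums?" *Insurance Math. Econom.*, vol. 28, 2001.

[17] C. Newman and A. Wright, "Associated random variables and martingale inequalities," *Z. Wahrsch. Verw. Gebiete*, vol. 59, 1982.

[18] R. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[19] B. Ryu and A. Elwalid, "The importance of long-range dependence of VBR video traffic in ATM traffic engineering: Myths and realities," in *Proc. ACM SIGCOMM*, 1996.

[20] M. Rosenblatt, "Remarks on a multivariate transformation," *Ann. Math. Statist.*, vol. 23, 1952.
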